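\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hs}{\hat{\sigma}}

\title{Sharper Guarantees and Approximation Thresholds\\ for Security Games under Matroids and Upper Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency that deters fraud with patrols and fines rarely faces a budget alone: its officers can reach only some locations, and its deployments must respect overlapping quotas. In the security game of Jalota, Ostrovsky, and Pavone, greedy algorithms achieve half of the optimal payoff or revenue under a single budget, and the full optimum with one more resource. We strengthen and extend these guarantees in the setting those authors analyze, with finitely many user types and patrols that prevent the fraud they meet.

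When the feasible deployments form a matroid, as they do under any integer budget, a greedy algorithm achieves $3/4$ of the optimal payoff and $4/5$ of the optimal revenue. For general matroids, neither objective has a polynomial-time approximation scheme unless P${}={}$NP. Under overlapping upper quotas, we give algorithms with matching NP-hardness results. For revenue, the best ratio is exactly $1/2$, and exactly $\gamma/(1+\gamma)$ if the budget and quotas may be exceeded by a factor $\gamma\ge1$. For payoff, if the budget and quotas are at least one and no location lies in more than $\Delta$ mutually non-nested quota sets, the best ratio is $(1\pm o(1))\ln\ln\Delta/\ln\Delta$ as $\Delta$ grows, attained in expectation by a randomized algorithm. Finally, under a hierarchy of upper quotas, adding one to the budget and to each quota suffices to match the optimum.
\end{abstract}

\section{Introduction}

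Fare evasion, illegal parking, and violations of environmental rules are all policed by random inspections backed by fines. A user stops cheating once an inspection is likely enough, so the value of patrolling a location jumps at certain inspection probabilities. These jumps make it difficult to divide a limited number of officers among many locations.

Jalota, Ostrovsky, and Pavone~\cite{JOP} model this task as a game between an administrator with $R$ resources and users of several types. The administrator maximizes either the fraud prevented (\emph{payoff}) or the fines collected (\emph{revenue}), and both problems are NP-hard. Their main result is that greedy algorithms achieve half of the optimum \cite[Theorems 3, 7, 11]{JOP}, and match the optimum when given $R+1$ resources \cite[Theorems 4, 8, 12]{JOP}.

These guarantees weaken once there are constraints other than the budget. Under a hierarchy of quotas, their algorithm matches the optimum with one extra resource for every bottom-level set \cite[Theorem 10]{JOP}. Under overlapping quotas, its ratio can be arbitrarily small \cite[Example 1]{JOP}. We ask what efficient algorithms can guarantee under such constraints. It turns out that a simple algorithm does well above one half on a broad class, and that one half is the exact limit for revenue under arbitrary upper quotas.

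\subsection{Examples}

\emph{Officers with Territories:} Each officer can be sent to one location from a personal list. The sets of locations that can be staffed together form a matroid, which in general cannot be described by a hierarchy of quotas.

\emph{Overlapping Inspection Limits:} A regulator caps inspections by county, by industry, and by parent company. A facility belongs to a group of each kind, and the groups cross one another.

\subsection{Our Contributions}

Table~\ref{tab} summarizes our results. They allow any finite number of user types. They concern the case analyzed in~\cite{JOP}, in which a patrol prevents the fraud it meets, and they do not cover lower quotas.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Constraints & Objective & Guarantee in \cite{JOP} & This work\\
\midrule
Any matroid & Payoff & $1/2$ for one budget & $3/4$\\
Any matroid & Revenue & $1/2$ for one budget & $4/5$\\
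Any upper quotas & Revenue & $1/2$ for one budget & $1/2$, tight\\
Upper quotas $\ge1$, width $\Delta$ & Payoff & none for $\Delta>1$ & $(1-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$, tight\\
Hierarchy of upper quotas & Both & optimum with $R+|\mathcal L_1|$ & optimum with $R+1$\\
\bottomrule
\end{tabular}
\caption{``Tight'' refers to a matching NP-hardness result. The fourth guarantee holds in expectation. In the last row, $\mathcal L_1$ is the bottom layer of the hierarchy, and both results also relax the quotas.}
\label{tab}
\end{table}

Section~\ref{sec:matroid} raises the ratio $1/2$ to $3/4$ for payoff and $4/5$ for revenue, while replacing an integer budget by an arbitrary matroid. It also shows that both problems are APX-hard for officers with territories.

Sections~\ref{sec:rev} and~\ref{sec:pay} determine the approximability of both objectives under overlapping upper quotas. The objectives have the same guarantee in~\cite{JOP}, but here they separate. Revenue keeps the ratio $1/2$ however much the quotas overlap, and we find the exact benefit of scaling up the resources. Payoff admits no constant ratio unless P${}={}$NP. For quotas of at least one, we find its rate of decay with the overlap, including the leading constant.

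Section~\ref{sec:hier} extends the guarantee with $R+1$ resources to every hierarchy of upper quotas, each relaxed by one. The longer proofs are in the appendix.

\section{Related Literature}

Our closest predecessor is~\cite{JOP}, from which we take the model, the concave relaxation of the objectives, and the greedy ordering by slopes. Restrictions on where resources may be sent are standard in security games against a single attacker~\cite{KCP,Xu}, and hierarchical quotas are central in the design of random allocations~\cite{BCKM}.

With a single budget, the administrator faces a nonconvex knapsack problem. Such problems have long had approximation schemes~\cite{Lawler,KN}, and the revenue case is the multiple-choice continuous knapsack problem, for which Ibaraki~\cite{Ibaraki} studied algorithms based on the linear relaxation. Gao, Birge, and Gupta~\cite{GBG} give schemes for knapsack with a chain of budgets, and Chen et al.~\cite{CLMZ} give recent running-time improvements for 0--1 knapsack. For a single budget or a hierarchy, where dynamic programming applies, we therefore claim a better ratio only among greedy rules. Theorem~\ref{thm:apx} shows that approximation schemes do not extend to matroids.

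Packing with all-or-nothing demands is also related. Constant-factor reductions from arbitrary demands to unit demands appear in~\cite{KS,CMS}. Using the fractional part of a relaxed solution as a second feasible solution is familiar from knapsack and generalized assignment~\cite{ST}. Our payoff algorithm for overlapping quotas uses sampling with alteration, as in Bansal et al.~\cite{BKNS}, and the matching lower bound is in the spirit of the reduction from independent set to packing of Chekuri and Khanna~\cite{CK}. The ratios in those works are polynomial in the sparsity or the dimension. Ours is logarithmic because a patrol has value even when it does not deter.

The concave relaxation of revenue resembles the ironing of a revenue curve~\cite{Myerson}, and our rounding is analogous to replacing a lottery over two prices by a single price. The matching hardness rests on a theorem of Guruswami and Lee~\cite{GL}. The rounding in Section~\ref{sec:hier} is pairwise rounding along a tree~\cite{AS,Srinivasan}. Majthoub Almoghrabi, Skutella, and Warode~\cite{MSW} prove a far more general rounding theorem of this kind, so only the application is ours.

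\section{Model and Preliminaries}

\subsection{Parameters and Objectives}

There is a set $L$ of locations and a fine $k>0$. At location $l$, each of finitely many user types $i$ has a mass $\Lambda_l^i\ge0$, a benefit $d_l^i>0$ from fraud, and a payoff $p_l^i\ge0$ to the administrator when its fraud is prevented. All data are rational. The administrator commits to a vector $\sigma\in[0,1]^L$ of patrol probabilities, and we write $\sigma(S)=\sum_{l\in S}\sigma_l$.

Under a patrol probability $x$, fraud yields the user $(1-x)d_l^i-xk$. This is the case $\beta=1$ of~\cite{JOP}. The user is indifferent at the \emph{threshold} $\tau_l^i=d_l^i/(d_l^i+k)\in(0,1)$, where ties are broken in the administrator's favor. The payoff and revenue at location $l$ are thus
\[
P_l(x)=\sum_{i:\,\tau_l^i\le x}p_l^i+x\sum_{i:\,\tau_l^i>x}p_l^i,
\qquad
Q_l(x)=kx\sum_{i:\,\tau_l^i\ge x}\Lambda_l^i .
\]
For $F\in\{P,Q\}$, let $F(\sigma)=\sum_lF_l(\sigma_l)$, and let $\OPT$ be its maximum over the feasible set $\Omega$.

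Our constructions take $k=1$ and specify thresholds directly. For $0<\xi<t<1$ and $v/\xi\ge s\ge0$, a \emph{$(\xi,v;t,s)$-location} has two types, with thresholds $\xi,t$ and masses $v/\xi-s$ and $s$. Its revenue is $vx/\xi$ on $[0,\xi]$, is $sx$ on $(\xi,t]$, and is zero above $t$.

\subsection{Constraints on the Administrator}

Throughout, $\Omega\subseteq[0,1]^L$ is a polytope that is \emph{downward closed}: $\sigma\in\Omega$ and $0\le\sigma'\le\sigma$ imply $\sigma'\in\Omega$. We focus on two classes.

\emph{Matroids:} The sets of locations that can be patrolled together are the independent sets of a matroid with rank function $r$, given by an oracle. Randomizing over them yields $\Omega=\{\sigma\ge0:\sigma(S)\le r(S)\text{ for all }S\subseteq L\}$~\cite{Edmonds}. Examples are an integer budget, a hierarchy of integer upper quotas, and officers with territories.

\emph{Quotas:} An explicit family $\HH$ of sets has quotas $\lambda_S\ge0$, and $\Omega=\{\sigma\in[0,1]^L:\sigma(S)\le\lambda_S\text{ for all }S\in\HH\}$. We count the budget as a quota, so $L\in\HH$ and $\lambda_L=R$.

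\begin{definition}[Width]
The width of $\HH$ is the largest number of its sets that share a location while none contains another. A \emph{hierarchy} is a family of width one, that is, one in which any two sets are nested or disjoint.
\end{definition}

\subsection{Concave Relaxation}

As in~\cite{JOP}, the \emph{monotone concave upper approximation} (MCUA) $\hat F_l$ is the smallest nondecreasing concave function above $F_l$. We take it on all of $[0,1]$. It follows the upper hull of the origin and the points $(\tau_l^i,F_l(\tau_l^i))$ up to the highest point, and is constant afterwards. A \emph{segment} is a maximal interval $[a,b]$ on which $\hat F_l$ is linear with positive slope. At both ends of a segment, $\hat F_l=F_l$.

Let $V$ be the maximum of $\hat F(\sigma)=\sum_l\hat F_l(\sigma_l)$ over $\Omega$, so that $V\ge\OPT$. A \emph{relaxed optimum} is a maximizer $\hs$ in which no coordinate exceeds the end of its last segment (or zero, if it has no segment). One exists by downward closure, and under quotas it can be found by linear programming. A location is \emph{interior} if its coordinate lies strictly inside a segment. For an interior location, we denote that segment by $[a_l,b_l]$ and its slope by $c_l$. Every other location satisfies $F_l(\hs_l)=\hat F_l(\hs_l)$.

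Since revenue is not monotone, we also use $Q_l^*(y)=\max\{Q_l(x):0\le x\le\min(y,1)\}$. This maximum is attained at a threshold or at $\min(y,1)$.

\begin{lemma}[Loss at One Location]\label{lem:local}
Let $[a,b]$ be a segment of $\hat F_l$ with slope $c$, and let $x=(1-\theta)a+\theta b$ with $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] For payoff, $\hat P_l(x)-P_l(x)\le c/4$ and $P_l(x)\ge\max\{P_l(a),\,\theta bP_l(b)\}$.
\item[(ii)] For revenue, $\hat Q_l(x)-Q_l^*(x)\le Q_l(b)/4$, and $Q_l^*(\gamma x)\ge\frac{\gamma}{1+\gamma}\hat Q_l(x)$ for all $\gamma\ge1$.
\end{enumerate}
\end{lemma}

Appendix~\ref{a:local} proves the lemma.

\section{Revenue and Payoff Maximization under Matroids}\label{sec:matroid}

We first rule out approximation schemes, and then analyze a greedy algorithm.

\subsection{Hardness of Approximation}

\begin{theorem}[APX-Hardness under Matroids]\label{thm:apx}
There is a constant $\epsilon_0>0$ such that, for officers with territories, it is NP-hard to achieve a $1-\epsilon_0$ fraction of the optimal payoff with one user type, or of the optimal revenue with two user types.
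\end{theorem}

The reduction, given in Appendix~\ref{a:apx}, is from three-dimensional matching. A private location takes three quarters of each officer's time, so a shared location reaches its threshold only if three officers give it all of their remaining time.

\subsection{Greedy Algorithm for Matroids}

\begin{algo}[Matroid-Greedy]\label{alg:greedy}\leavevmode
\begin{enumerate}
\item Start from $\hs=0$ and scan all segments in nonincreasing order of slope. For a segment $[a,b]$ of location $l$, raise $\hs_l$ as far as possible subject to $\hs_l\le b$ and $\hs\in\Omega$.
\item For payoff, return $\hs$.
\item For revenue, form two vectors. In $\sigma'$, each location gets a maximizer of $Q_l$ on $[0,\hs_l]$. In $\sigma''$, each interior location gets $b_l$ and the others get zero. Return the one with more revenue.
\end{enumerate}
\end{algo}

The largest increase of $\hs_l$ that stays in $\Omega$ is $\min_{S\ni l}(r(S)-\hs(S))$. This is a submodular minimization, so the algorithm runs in polynomial time~\cite{GLS}. For a single budget, it takes only the time needed to sort.

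\begin{theorem}[$3/4$ and $4/5$ Approximations under Matroids]\label{thm:matroid}
For every matroid, Algorithm~\ref{alg:greedy} returns a strategy in $\Omega$ that achieves at least $\frac34V\ge\frac34\OPT$ for payoff, and at least $\frac45V\ge\frac45\OPT$ for revenue.
\end{theorem}

\begin{proof}[Proof (Sketch)]
Unlike with a single budget, many locations can be interior. We show that they form an independent set and that their slopes sum to at most $V$. By Lemma~\ref{lem:local}, the payoff lost is then at most $V/4$. The revenue lost by $\sigma'$ is at most a quarter of the revenue of $\sigma''$, which is feasible by independence.
\end{proof}

Appendix~\ref{a:matroid} contains the full argument. Neither constant can be improved by comparison with $V$, whatever the algorithm.

\begin{example}[Tightness against the Relaxation]
Let $R=1$ and $\xi\to0$. For payoff, take two locations with threshold $\frac12+\xi$ and payoff one. Then $V\to2$ and $\OPT\le\frac32$. For revenue, take a location with one type of mass one and threshold $\frac12$, and a $(\xi,\frac12;1-\xi,1)$-location. Giving $x$ to the latter yields at most $\min\{\frac12,1-x\}+\max\{\frac12,x\}=1$ in total, whereas $\hat Q(\frac12,\frac12)\to\frac54$.
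\end{example}

\section{Revenue Maximization under Arbitrary Upper Quotas}\label{sec:rev}

We now let the quotas overlap freely. To measure the value of extra resources, we allow the algorithm to choose from $\gamma\Omega\cap[0,1]^L$ for a rational $\gamma\ge1$, while $\OPT$ remains the optimum over $\Omega$. The case $\gamma=1$ is the original problem.

\subsection{Hardness of Revenue Maximization}

\begin{theorem}[Hardness beyond $\gamma/(1+\gamma)$]\label{thm:revhard}
Fix $\gamma\ge1$ and $\epsilon>0$. Under quotas, it is NP-hard to find $\sigma\in\gamma\Omega\cap[0,1]^L$ with $Q(\sigma)\ge(\frac{\gamma}{1+\gamma}+\epsilon)\OPT$. This holds with two user types, $R=|L|$, and all other quotas equal to one.
\end{theorem}

\begin{proof}[Proof (Sketch)]
Each location yields a baseline revenue under very rare patrols, and yields more only under patrols well above the average. The quotas are the edges of a hypergraph. A nearly balanced coloring lets the administrator concentrate on one color while keeping the baseline elsewhere. If instead every sizable set contains an edge, then few locations can exceed the baseline.
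\end{proof}

Appendix~\ref{a:revhard} gives the reduction. Two types are necessary, since with one type every relaxed optimum is optimal.

\subsection{A Matching Algorithm}

\begin{theorem}[$\gamma/(1+\gamma)$ Approximation for Revenue]\label{thm:rev}
For any upper quotas and any $\gamma\ge1$, a strategy $\sigma\in\gamma\Omega\cap[0,1]^L$ with $Q(\sigma)\ge\frac{\gamma}{1+\gamma}\OPT$ can be computed in polynomial time. In particular, half of the optimal revenue is achievable with no additional resources.
\end{theorem}

\begin{proof}
Compute a relaxed optimum $\hs$, and let $\sigma_l$ maximize $Q_l$ on $[0,\min(\gamma\hs_l,1)]$. Then $\sigma\le\gamma\hs$, so $\sigma\in\gamma\Omega$. By Lemma~\ref{lem:local}(ii), $Q(\sigma)=\sum_lQ_l^*(\gamma\hs_l)\ge\frac{\gamma}{1+\gamma}V$.
\end{proof}

The proof applies to every downward closed $\Omega$ for which a relaxed optimum can be computed.

\section{Payoff Maximization under Overlapping Upper Quotas}\label{sec:pay}

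In this section, every quota, including the budget, is at least one. Integer quotas meet this condition once the locations under a zero quota are deleted. The achievable ratio now depends on the width.

\subsection{Hardness of Payoff Maximization}

\begin{theorem}[Hardness at Width $\Delta$]\label{thm:payhard}
For every $\epsilon>0$ and every sufficiently large constant $\Delta$, it is NP-hard to achieve a $(1+\epsilon)\frac{\ln\ln\Delta}{\ln\Delta}$ fraction of the optimal payoff under quotas of width at most $\Delta$. This holds with one user type, a positive integer budget, and all other quotas equal to one. No randomized polynomial-time algorithm achieves this fraction in expectation unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
We reduce from independent set, giving every vertex the threshold $1/B$. A quota of one on two adjacent vertices does not keep both from being deterred. We therefore pad the pair with $B-1$ cliques, chosen in all possible ways from a block of $O(B^2)$ cliques. An independent set satisfies every padded quota. Conversely, once more than $B$ cliques of a block contain deterred vertices, the padded quotas enforce independence there. The resulting gap is about $B$, and the width is at most $B^{(1+o(1))B}$.
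\end{proof}

The details are in Appendix~\ref{a:payhard}.

\subsection{A Matching Algorithm}

An interior location with a large $b_l$ already earns a fair share of its relaxed value from the fraud that patrols stop on the spot. Interior locations with a small $b_l$ use little of any quota, so they can be rounded at random.

\begin{algo}[Sample-and-Drop]\label{alg:sample}
The inputs are a bound $\Delta$ on the width and an integer $B\ge2$.
\begin{enumerate}
\item Compute a relaxed optimum $\hs$. For interior $l$, write $\hs_l=(1-\theta_l)a_l+\theta_lb_l$, and call $l$ \emph{small} if $b_l\le1/B$.
\item Put $S\in\HH$ in class $j$ if $2^j\le\lambda_S<2^{j+1}$. Retain the inclusion-maximal sets of each class.
\item Sample each small location independently with probability $\alpha\theta_l$, where $\alpha=\frac1{4e}(4\Delta)^{-1/(B-1)}$. A retained set of class $j$ is \emph{overloaded} if the values $b_l$ of its sampled locations sum to more than $2^j$.
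\item Let $\sigma'_l=b_l$ for each sampled location in no overloaded set, and $\sigma'_l=0$ elsewhere. Return the better of $\hs$ and $\sigma'$.
\end{enumerate}
\end{algo}

\begin{theorem}[Approximation at Width $\Delta$]\label{thm:pay}
If all quotas are at least one and the width is at most $\Delta$, then Algorithm~\ref{alg:sample} returns, in polynomial time, a strategy in $\Omega$ with expected payoff at least
\[
\frac{\OPT}{B+1+6e\,(4\Delta)^{1/(B-1)}}.
\]
For every $\epsilon>0$ and all sufficiently large $\Delta$, a suitable $B$ makes this at least $(1-\epsilon)\frac{\ln\ln\Delta}{\ln\Delta}\OPT$.
\end{theorem}

Appendix~\ref{a:pay} proves the theorem. The guarantee does not depend on the number of quotas or on how deeply they are nested.

\section{Extension: One Additional Resource under Hierarchies}\label{sec:hier}

The binding quotas in Theorem~\ref{thm:revhard} equal one. Hence, under arbitrary quotas, adding a constant to each quota does not let an efficient algorithm match the optimal revenue unless P${}={}$NP. Under a hierarchy, adding one is enough.

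\begin{theorem}[Resource Augmentation under Hierarchies]\label{thm:hier}
For either objective and any hierarchy of upper quotas, integer or not, one can compute in polynomial time a strategy $\sigma\in[0,1]^L$ with $F(\sigma)\ge\OPT$ and $\sigma(S)<\lambda_S+1$ for all $S\in\HH$. In particular, $\sigma(L)<R+1$.
\end{theorem}

\begin{proof}
Start from a relaxed optimum $\sigma=\hs$ and process the sets of $\HH$ in nondecreasing order of size. While the current set contains two interior locations, move probability from the one with the smaller slope to the other (either way in a tie), until one of them reaches an end of its segment. Each move reduces the number of interior locations and does not decrease $\hat F$. After processing $L$, raise the last interior location, if there is one, to $b_l$. No location is now interior, so $F(\sigma)=\hat F(\sigma)\ge V$.

Fix $S\in\HH$. Every set processed no later than $S$ is contained in $S$ or disjoint from it. Hence $\sigma(S)=\hs(S)\le\lambda_S$ when $S$ has been processed. At that time $S$ has at most one interior location, and only that location of $S$ can change later. It stays in its segment, which has length less than one.
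\end{proof}

\section{Conclusion and Future Work}

We showed that a greedy rule achieves $3/4$ of the optimal payoff and $4/5$ of the optimal revenue under any matroid. We also found the approximation threshold for revenue under arbitrary upper quotas, and the asymptotic threshold for payoff under upper quotas of at least one.

Several questions remain. The matroid ratios are tight against the relaxation, but Theorem~\ref{thm:apx} leaves room for better polynomial-time algorithms. Our payoff ratios use the assumption that patrols prevent the fraud they meet, and it would be useful to know how they change when patrols only sometimes do so. Finally, lower quotas destroy downward closure and appear to need different methods for revenue.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{a:local}

We omit the subscript $l$. Note that $x\ge a$, that $x\ge\theta b$, and that $\hat F(x)=(1-\theta)F(a)+\theta F(b)$.

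\emph{(i)} Let $m(y)=\sum_{i:\tau^i>y}p^i$. This function is nonincreasing, and $P(y)=P(1)-(1-y)m(y)$. Therefore
\[
P(x)-P(a)\ge(x-a)\,m(a)
\quad\text{and}\quad
c\,(b-a)=P(b)-P(a)\le P(1)-P(a)\le m(a).
\]
With $w=b-a\le1$, these inequalities give
\[
\hat P(x)-P(x)\le(x-a)(c-cw)\le cw(1-w)\le c/4.
\]
Moreover, $P$ is nondecreasing and $P(x)\ge xP(1)\ge\theta bP(b)$.

\emph{(ii)} Since $Q(y)/y$ is nonincreasing, $Q(y)\ge(y/b)Q(b)$ for $y\le b$. Hence, for $\gamma\ge1$,
\begin{equation}\label{eq:two}
Q^*(\gamma x)\ge\max\{Q(a),\ \min(1,\gamma\theta)\,Q(b)\}.
\end{equation}
For $\gamma=1$, averaging the two bounds with weights $1-\theta$ and $\theta$ gives $Q^*(x)\ge(1-\theta)Q(a)+\theta^2Q(b)$. Thus $\hat Q(x)-Q^*(x)\le\theta(1-\theta)Q(b)\le Q(b)/4$.

For the second claim, if $\gamma\theta\ge1$, then $Q^*(\gamma x)\ge Q(b)\ge\hat Q(x)$. Otherwise, \eqref{eq:two} gives $\hat Q(x)\le Q(a)+\theta Q(b)\le(1+1/\gamma)\,Q^*(\gamma x)$. \qed

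\subsection{Proof of Theorem~\ref{thm:apx}}\label{a:apx}

\begin{fact}[\cite{Petrank}]
There are constants $D$ and $\eta\in(0,1)$ for which the following is NP-hard. Given triples on $3q$ elements, with each element in at most $D$ triples, distinguish the case that there are $q$ disjoint triples (Yes) from the case that there are at most $(1-\eta)q$ (No).
\end{fact}

Create an officer and a private location for each element, and a location for each triple. An officer's territory consists of its private location and the triples containing its element. By the integrality of bipartite matching, $\sigma\in[0,1]^L$ is feasible exactly when it arises from each officer dividing at most one unit within its territory.

\paragraph{Payoff.} All thresholds are $3/4$. Triples have payoff one, and private locations have payoff $C=D+3$. In the Yes case, giving $3/4$ to every private location and every matched triple yields $3qC+q$.

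In the No case, fix a feasible $\sigma$. Call an officer \emph{released} if its private location gets less than $3/4$, and let $z$ officers be released. The private locations yield at most $3qC-Cz/4$, and the triples receive at most $3q/4+3z/4$ in total. A triple that reaches $3/4$ with no released officer takes the entire remaining quarter of each of its officers, so such triples are disjoint. Thus at most $(1-\eta)q+Dz$ triples reach $3/4$. A triple's payoff is at most its probability, plus $1/4$ if it reaches $3/4$. The total payoff is therefore at most
\[
3qC-\frac{Cz}4+\frac{3q+3z}4+\frac{(1-\eta)q+Dz}4=3qC+q-\frac{\eta q}4 .
\]

\paragraph{Revenue.} Let there be $n\le Dq$ triples, and put $\xi=\eta/(20D)$. A private location has one type, with mass one and threshold $3/4$. A triple is a $(\xi,\frac12;\frac34,1)$-location. In the Yes case, use the allocation above, and then give $\xi$ to each unmatched triple at the expense of the private location of one of its officers. The revenue is at least
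\[
\frac{9q}4+\frac n2+\frac q4-\xi n\ \ge\ \frac{5q}2+\frac n2-\frac{\eta q}{20}.
\]

In the No case, the revenue of a feasible $\sigma$ is at most
\[
\frac n2+\sum_{l\text{ private}}\min\{\sigma_l,\tfrac34\}+\sum_{l\text{ triple}}\max\{\sigma_l-\tfrac12,0\}.
\]
If an officer gives more than $1/4$ to triples, moving the excess to its private location does not decrease this bound. So assume that no officer does. Then each triple gets at most $3/4$, and all triples together get at most $3q/4$. A triple with $\sigma_l>5/8$ takes more than $1/8$ from each of its officers, so such triples are disjoint. For $x\in[0,3/4]$ we have $\max\{x-\frac12,0\}\le\frac x5+\frac1{10}\mathbf 1[x>\frac58]$. The revenue is therefore at most
\[
\frac n2+\frac{9q}4+\frac{3q}{20}+\frac{(1-\eta)q}{10}=\frac{5q}2+\frac n2-\frac{\eta q}{10}.
\]
For both objectives, the Yes and No bounds are $O(q)$ and differ by a positive constant times $q$. \qed

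\subsection{Proof of Theorem~\ref{thm:matroid}}\label{a:matroid}

A set $S$ is \emph{tight} for $\sigma\in\Omega$ if $\sigma(S)=r(S)$. A coordinate can be raised within $\Omega$ exactly when it lies in no tight set, and a tight set remains tight as $\sigma$ grows within $\Omega$.

\begin{fact}[\cite{Edmonds}]\label{f:poly}
A union of tight sets is tight. For every vector $u\ge0$, all maximal elements of $\{\sigma\in\Omega:\sigma\le u\}$ have the same sum of coordinates.
\end{fact}

\begin{lemma}[Structure of the Greedy Allocation]\label{lem:structure}
The vector $\hs$ of Algorithm~\ref{alg:greedy} is a relaxed optimum. Its set $A$ of interior locations is independent, and $\sum_{l\in A}c_l\le V$.
\end{lemma}

\begin{proof}
For $y>0$, let $u_l(y)$ be the total length of the segments of $l$ with slope at least $y$. Then $\hat F_l(x)=\int_0^\infty\min\{x,u_l(y)\}\,dy$. Let $\sigma^y$ be the greedy vector once all segments of slope at least $y$ have been scanned. We have $\sigma^y\le u(y)$, and a location with $\sigma_l^y<u_l(y)$ lies in a tight set and never changes again. So $\sigma^y=\min\{\hs,u(y)\}$, and this vector is maximal in $\Omega$ below $u(y)$. By Fact~\ref{f:poly}, $\sigma^y(L)\ge\sum_l\min\{\sigma_l,u_l(y)\}$ for every $\sigma\in\Omega$. Integrating over $y$ shows that $\hs$ is a relaxed optimum, with
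\begin{equation}\label{eq:int}
V=\int_0^\infty\sigma^y(L)\,dy.
\end{equation}

Each $l\in A$ strictly increases when $[a_l,b_l]$ is scanned, and it lies in a tight set from then on. List $A$ as $l_1,l_2,\dots$ in the order of these scans. Let $T$ be the union of the tight sets just before the scan for $l_j$. Then $T$ is tight and contains $l_1,\dots,l_{j-1}$. Since $l_j$ increases, $l_j\notin T$, and
\[
r(T\cup\{l_j\})\ge\hs(T)+\hs_{l_j}>r(T).
\]
Thus $l_j$ is not spanned by $T$, and hence not by $l_1,\dots,l_{j-1}$. It follows that $A$ is independent.

Finally, the union $T^y$ of the tight sets for $\sigma^y$ contains the independent set $A^y=\{l\in A:c_l\ge y\}$. Hence $\sigma^y(L)\ge r(T^y)\ge|A^y|$, and \eqref{eq:int} gives $V\ge\int_0^\infty|A^y|\,dy=\sum_{l\in A}c_l$.
\end{proof}

For payoff, Lemmas~\ref{lem:local}(i) and~\ref{lem:structure} give $P(\hs)\ge V-\frac14\sum_{l\in A}c_l\ge\frac34V$.

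For revenue, $\sigma'$ is feasible because $\sigma'\le\hs$, and $\sigma''$ is feasible because $A$ is independent. By Lemma~\ref{lem:local}(ii),
\[
V\le Q(\sigma')+\frac14\sum_{l\in A}Q_l(b_l)=Q(\sigma')+\frac14Q(\sigma'')\le\frac54\max\{Q(\sigma'),Q(\sigma'')\}.
\]
This proves both guarantees. \qed

\subsection{Proof of Theorem~\ref{thm:revhard}}\label{a:revhard}

\begin{fact}[\cite{GL}]
Fix integers $g,h\ge2$ and $\eta>0$. Given a $gh$-uniform hypergraph with a probability measure $\mu$ on its vertices, it is NP-hard to distinguish the following cases.

\emph{Yes:} the vertices can be colored with $h$ colors so that every edge has at least $g-1$ vertices of each color.

\emph{No:} every vertex set of measure at least $\eta$ contains an edge.
\end{fact}

Take a large constant $h$, and set
\[
g=h^2,\qquad \eta=h^{-2},\qquad u=gh,\qquad t=\frac1{g+h-1},\qquad \xi=\frac1{hu}.
\]
Make each vertex $l$ a $(\xi,\mu_l;\,t,\mu_lu/\gamma)$-location. This is valid because $\xi<t$ and $1/\xi\ge u/\gamma$. Put a quota of one on each edge, and let $R=|L|$.

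\paragraph{Yes case.} Some color class $C$ has $\mu(C)\ge1/h$. It meets each edge in at most $u-(h-1)(g-1)=1/t$ vertices. Give $(1-1/h)t$ to each location of $C$, and $\xi$ to every other location. Each edge receives at most $1-1/h+u\xi=1$, so this strategy is in $\Omega$. A location outside $C$ yields $\mu_l$. A location in $C$ yields at least $\rho\mu_l$, where $\rho=(1-1/h)ut/\gamma$. As $h\to\infty$ we have $\rho/h\to1/\gamma$. Hence $\rho\ge1$ for large $h$, and
\[
\OPT\ge1+\frac{\rho-1}h=1+\frac1\gamma-o(1).
\]

\paragraph{No case.} Let $\sigma\in\gamma\Omega\cap[0,1]^L$ and $T=\{l:\sigma_l>\gamma/u\}$. An edge inside $T$ would receive more than $\gamma$, so $\mu(T)<\eta$. A location outside $T$ yields at most $\mu_l$. Any location yields at most $\mu_l\max\{1,ut/\gamma\}\le h\mu_l$. Hence $Q(\sigma)\le1+h\eta=1+1/h$.

For large $h$, the ratio of the No bound to the Yes bound is below $\frac{\gamma}{1+\gamma}+\epsilon$. An algorithm with that guarantee would thus return revenue above $1+1/h$ exactly in the Yes case. \qed

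\subsection{Proof of Theorem~\ref{thm:payhard}}\label{a:payhard}

We use the standard consequence of the PCP theorem and parallel repetition, applied to 3SAT with bounded occurrences.

\begin{fact}[\cite{Raz,Feige}]\label{f:lc}
There is a constant $\kappa$ such that the following is NP-hard for every fixed $s\in(0,\frac12]$. The input consists of $n$ constraints on two variables each. Every variable has at most $s^{-\kappa}$ possible values and occurs in at most $s^{-\kappa}$ constraints. Distinguish the case that all constraints can be satisfied together (Yes) from the case that at most $sn$ can (No).
\end{fact}

Form the graph of~\cite{FGLSS}. Each constraint has a \emph{cloud} of vertices, one for each of its satisfying assignments, and two vertices are adjacent if they give different values to a common variable. Every cloud is a clique. The largest independent set has size equal to the largest number of constraints that can be satisfied together. Cloud sizes and degrees are at most $D=2s^{-3\kappa}$.

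\paragraph{Construction.} Fix integers $K,B\ge2$. Apply Fact~\ref{f:lc} with $s=1/(KB)$, and let $M=KB^2$. By taking $M$ disjoint copies of the instance, we may assume that $M$ divides $n$. Partition the clouds arbitrarily into \emph{blocks} of $M$ clouds. Each vertex is a location with one type, of threshold $1/B$ and payoff one. Let $R=n/B$, and put a quota of one on each of the following sets:
\begin{enumerate}
\item[(a)] the union of any $B$ clouds of one block;
\item[(b)] for each ordered pair $(v,w)$ of adjacent vertices, the union of $\{v,w\}$ and any $B-1$ clouds of the block of $v$.
\end{enumerate}
For constant $K$ and $B$, this takes polynomial time.

\paragraph{Yes case.} There is an independent set with one vertex in each cloud. It has at most $B$ vertices in each set of kind (a) or (b). Giving $1/B$ to each of its vertices is therefore feasible, and $\OPT\ge n$.

\paragraph{No case.} Let $\sigma\in\Omega$ and $T=\{l:\sigma_l\ge1/B\}$. Each set of kind (a) or (b) has at most $B$ members of $T$. Call a block \emph{rich} if $T$ meets at least $B+1$ of its clouds. By (a), a block that is not rich has at most $B$ members of $T$. All such blocks together have at most $Bn/M=n/(KB)$ members.

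Suppose that $v\in T$ lies in a rich block and has a neighbor $w\in T$. At least $B-1$ clouds of that block meet $T$ and contain neither $v$ nor $w$. Together with $\{v,w\}$, they give a set of kind (b) with at least $B+1$ members of $T$, which is impossible. So the members of $T$ in rich blocks are independent, and there are at most $sn=n/(KB)$ of them. A location outside $T$ has payoff $\sigma_l$. Hence
\[
P(\sigma)\le|T|+R\le\rho_0n,\qquad\text{where }\rho_0=\frac{1+2/K}{B}.
\]

\paragraph{Width.} A location $l$ lies in at most $\binom MB$ sets of kind (a). If it lies in a set of kind (b), then either $v$ is in the block of $l$ or $w=l$. This leaves at most $MD^2+D$ pairs $(v,w)$. Since $\binom M{B-1}\le\binom MB\le(eKB)^B$, the width is at most
\[
3MD^2(eKB)^B=\exp\big((1+o(1))B\ln B\big)
\]
for fixed $K$ and $B\to\infty$. Here we used that $M$ and $D$ are polynomial in $B$.

Given $\Delta$, choose $B=\lfloor(1-1/K)\ln\Delta/\ln\ln\Delta\rfloor$. For large $\Delta$ we have $B\ln B\le(1-1/K)\ln\Delta$, so the width is at most $\Delta$. Choose $K$ with $\frac{1+2/K}{1-1/K}<1+\epsilon$. Then, for large $\Delta$,
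\[
\rho_0<\rho:=(1+\epsilon)\frac{\ln\ln\Delta}{\ln\Delta},
\]
and a $\rho$-approximation distinguishes the two cases.

A randomized algorithm with expected ratio $\rho$ never exceeds $\OPT$. In the Yes case, it therefore exceeds $\rho_0\OPT\ge\rho_0n$ with probability at least the constant $\rho-\rho_0$. In the No case, it never exceeds $\rho_0n$. Repeating it would give $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Theorem~\ref{thm:pay}}\label{a:pay}

\paragraph{Feasibility.} A retained set of class $j$ is either not overloaded or emptied in Step 4, so it receives at most $2^j$ under $\sigma'$. Every set of class $j$ is contained in a retained set of that class and has quota at least $2^j$. Hence $\sigma'\in\Omega$.

\paragraph{Payoff of $\hs$.} Let $W=\sum_{l\text{ small}}\theta_lP_l(b_l)$. By Lemma~\ref{lem:local}(i), every interior location has $\hat P_l(\hs_l)\le P_l(\hs_l)+\theta_lP_l(b_l)$. If it is not small, the same lemma gives $\theta_lP_l(b_l)\le B\,P_l(\hs_l)$. Summing over all locations,
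\begin{equation}\label{eq:split}
V\le(B+1)P(\hs)+W.
\end{equation}

\paragraph{Payoff of $\sigma'$.} We use the following Chernoff bound. If $Y$ is a sum of independent random variables in $[0,1]$ and $\mathbb E Y\le\nu\le z$, then $\Pr[Y\ge z]\le(e\nu/z)^z$.

Condition on a small location $l$ being sampled, and let $S\ni l$ be a retained set of class $j$. Since all quotas are at least one, $j\ge0$. Let $Y$ be the sum of $Bb_{l'}$ over the sampled locations $l'\in S\setminus\{l\}$. Its terms are independent and lie in $[0,1]$. Since $\theta_{l'}b_{l'}\le\hs_{l'}$, we have $\mathbb EY\le\alpha B\lambda_S\le\nu:=2^{j+1}\alpha B$. If $S$ is overloaded, then $Y>2^jB-1\ge z:=2^j(B-1)$. Now
\[
\frac{e\nu}z=\frac{2e\alpha B}{B-1}\le4e\alpha=(4\Delta)^{-1/(B-1)}<1,
\]
so $S$ is overloaded with probability at most $(4\Delta)^{-2^j}$.

No retained set contains another of the same class, so at most $\Delta$ retained sets of each class contain $l$. The probability that $l$ is dropped is thus at most
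\[
\sum_{j\ge0}\Delta(4\Delta)^{-2^j}\le\sum_{j\ge0}4^{-2^j}<0.32.
\]
It follows that $\mathbb E\,P(\sigma')\ge0.68\,\alpha W\ge\frac23\alpha W$. The slack in the last step allows the sampling probabilities to be rounded down to dyadic rationals. Substituting into \eqref{eq:split},
\[
\OPT\le V\le\Big(B+1+6e(4\Delta)^{1/(B-1)}\Big)\,\mathbb E\max\{P(\hs),P(\sigma')\}.
\]

Finally, take $B=1+\lceil(1+\epsilon)\ln(4\Delta)/\ln\ln\Delta\rceil$. Then $(4\Delta)^{1/(B-1)}\le(\ln\Delta)^{1/(1+\epsilon)}$, so the factor in parentheses is $(1+\epsilon+o(1))\ln\Delta/\ln\ln\Delta$. Since $1/(1+\epsilon)>1-\epsilon$, the second claim follows. \qed

\end{document}
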